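# Unbounded step sizes, with spacing of optimal order, in an iterative algorithm for common fixed point and generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song's viscosity algorithm solves a generalized equilibrium problem with an $\alpha$-inverse-strongly monotone mapping, together with countably many fixed point problems, using step sizes below $2\alpha$. We show that the same algorithm converges strongly in Hilbert spaces with suitably spaced unbounded step sizes. A step of any length $r$ is allowed after a run of at least $M(r/\alpha)^4$ short steps, where $M$ is explicit. Over this run, the step sizes and viscosity weights must vary slowly, and the weights must sum to at most one. Linear examples show that the exponent 4 is optimal. For the problem of finding a zero of the mapping alone, with one long step per period, we find the exact threshold, for which the exponent is 2.

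**MSC:** 47H05; 47H09; 47J25

**Keywords:** equilibrium problem; fixed point; long step sizes; nonexpansive mapping; viscosity approximation

## 1 Introduction and preliminaries

The equilibrium problem of Blum and Oettli [1] gives a common form to minimization problems, saddle point problems and variational inequalities. It can be solved together with fixed point problems by combining its resolvent [2] with Moudafi's viscosity method [3]; see [4, 5].

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the projection onto $C$ and $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S$. A mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
For a bifunction $F:C\times C\to\mathbb R$, put
$$EP(F,A)=\{z\in C:F(z,y)+\langle Az,y-z\rangle\ge0,\ \forall y\in C\}.$$
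The usual conditions on $F$ are the following, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Fix weights $0<\gamma_i\le l<1$. The $W$-mappings [6] of a family $\{S_i:C\to C\}$ are $W_n=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kS_kU_{n,k+1}+(1-\gamma_k)I\quad(1\le k\le n).$$
Our assumptions on the data are those of Song [5].

**(H)** $F$ satisfies (A1)–(A4), $A$ is $\alpha$-inverse-strongly monotone, every $S_i$ is nonexpansive, $f:C\to C$ is a contraction with constant $\kappa<1$, and $\Omega:=\bigcap_i\operatorname{Fix}(S_i)\cap EP(F,A)\ne\emptyset$.

Song's algorithm starts from any $x_1\in C$ and, with $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$, reads
$$\begin{cases}F(y_n,y)+\langle Ax_n,y-y_n\rangle+\frac1{r_n}\langle y-y_n,y_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nf(W_nx_n)+(1-\alpha_n)y_n\big).\end{cases}\tag{1.1}$$
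By [5, Theorem 2.1], it converges strongly to the fixed point of $P_\Omega f$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<a\le\beta_n\le b<1$, $r_{n+1}-r_n\to0$ and $0<c\le r_n\le d<2\alpha$.

Several restrictions of this type are known to be removable. Aoyama and Kohsaka [7] gave an abstract viscosity theorem for sequences of mappings. Sulaver removed the variation conditions from a related $W$-mapping scheme [8] and determined how fast a resolvent parameter may vanish [9]. The forward steps in [8] still obey the bound $2\alpha$. Under-relaxation raises this bound to at most $4\alpha$, by the composition rules of Giselsson and Moursi [10] and of Bartz, Dao and Phan [11]. For (1.1) with $\beta_n\ge a$, these rules give
$$r^*(a)=2\alpha\Big(1+\frac{a\omega}{a+\omega}\Big)\in[2\alpha,4\alpha),\qquad\omega=\frac{1-\gamma_1}{\gamma_1}.$$

Much longer deterministic steps have been used in convex minimization [12–14]. Those analyses rest on inequalities between function values, which are not available under (H). Combettes and Madariaga [15] allow random relaxation parameters outside the classical range, under a condition in expectation. We know of no earlier convergence theorem under (H) with unbounded deterministic forward steps.

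In this paper, we prove such a theorem without changing (1.1). Subject to slow variation of the controls and a bound on the accumulated viscosity weight, a run of $K$ short steps permits one step of order $\alpha K^{1/4}$ (Theorem 2.1). This order cannot be improved (Theorem 2.2). In particular, $r_n$ may exceed $2\alpha$ by any prescribed factor on a set of positive density. If $\alpha_n=1/n$, it may grow like $n^{1/4}$ along a subsequence. These results concern the range of convergence, and no acceleration is claimed.

Replacing $(F,A,r_n)$ by $(\alpha F,\alpha A,r_n/\alpha)$ changes neither $\Omega$ nor the iterates. **In the lemmas and in all proofs we therefore take $\alpha=1$.** For $u,v,w\in H$, put
$$q_r(u,w)=\|u\|^2-2r\langle u,w\rangle+2r\|w\|^2,\qquad Q_{r,\beta}(u,v,w)=q_r(u,w)+\omega\|v\|^2+\beta\|u+v\|^2.$$

**Lemma 1.1** [1, 2] *For $r>0$ and $x\in H$ there is exactly one $z=T_rx\in C$ such that $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

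Put $G_r=T_r(I-rA)$. Then $\operatorname{Fix}(G_r)=EP(F,A)$, and $y_n=G_{r_n}x_n$ in (1.1).

**Lemma 1.2** *Let $r,s>0$ and $x,x'\in C$, and put $u=(I-G_r)x-(I-G_r)x'$ and $w=Ax-Ax'$. Then*
$$\|G_rx-G_rx'\|^2\le\|x-x'\|^2-q_r(u,w),\tag{1.2}$$
$$\|G_sx-G_rx\|\le|1-s/r|\,\|x-G_rx\|.\tag{1.3}$$
*Moreover, $G_r$ is $(1+r)$-Lipschitz, and it is nonexpansive if $r\le2$.*

*Proof* By firm nonexpansiveness, the left side of (1.2) is at most $\|x-x'-rw\|^2-\|u-rw\|^2$. Expand and use $\langle x-x',w\rangle\ge\|w\|^2$. Next, the inequality defining $y=G_rx$ shows that $y=T_s\big(x-sAx+(1-s/r)(y-x)\big)$, which gives (1.3). Finally, $A$ is 1-Lipschitz, and $q_r\ge0$ for $r\le2$. □

**Lemma 1.3** *For $x,x'\in C$ and $p\in\Omega$,*
$$\|W_nx-W_nx'\|^2\le\|x-x'\|^2-\omega\|(I-W_n)x-(I-W_n)x'\|^2,\tag{1.4}$$
$$\|W_{n+1}x-W_nx\|\le2l^{n+1}\|x-p\|.\tag{1.5}$$
*The mappings $W_n$ converge uniformly on bounded sets to a nonexpansive mapping $W$ with $\operatorname{Fix}(W)=\bigcap_i\operatorname{Fix}(S_i)$.*

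*Proof* Inequality (1.4) holds because $W_n=(1-\gamma_1)I+\gamma_1S_1U_{n,2}$ with $S_1U_{n,2}$ nonexpansive. The left side of (1.5) is at most $\gamma_1\cdots\gamma_{n+1}\|S_{n+1}x-x\|$. This gives (1.5) and the uniform convergence. The description of $\operatorname{Fix}(W)$ is proved in [6]. □

**Lemma 1.4** (Demiclosedness; see [16]) *If $S:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 1.5** *Let $0\le a<1$, $0<c\le d<r^*(a)$ and $\sigma=\frac14\min\{(r^*(a)-d)/2,\,2c,\,\omega\}$, so that $\sigma<\frac12$. Let $\beta\ge a$, $r\ge c$ and $\rho^2=\|u\|^2+\|v\|^2+\|w\|^2$. Then*
$$Q_{r,\beta}(u,v,w)\ge\begin{cases}\sigma\rho^2,&r\le d,\\ \sigma\rho^2-2r^2\|w\|^2,&r>d.\end{cases}$$

*Proof* Put $v'=v+\frac a{a+\omega}u$ and $w'=w-\frac12u$. Completing squares gives
$$Q_{r,a}(u,v,w)=\tfrac12\big(r^*(a)-r\big)\|u\|^2+(a+\omega)\|v'\|^2+2r\|w'\|^2.\tag{1.6}$$
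Since $Q_{r,\beta}\ge Q_{r,a}$ and $\rho^2\le4(\|u\|^2+\|v'\|^2+\|w'\|^2)$, the first case follows. The second follows from $q_r(u,w)\ge\frac12\|u\|^2+2c\|w\|^2-2r^2\|w\|^2$. □

**Lemma 1.6** *Let $e_k,\zeta_k\ge0$, $\theta_k\in[0,1]$, $\sum\theta_k=\infty$, $\sum\zeta_k<\infty$ and $\varepsilon>0$. If*
$$e_{k+1}\le(1-\theta_k)e_k+\theta_k\varepsilon+\zeta_k(1+e_k),$$
*then $\limsup e_k\le\varepsilon$.*

*Proof* The quantity $1+\max\{e_k,\varepsilon\}$ grows by a factor of at most $1+\zeta_k$ at step $k$, so it is bounded by some $L$. Iterating from any index $m$ gives $\limsup(e_k-\varepsilon)\le L\sum_{k\ge m}\zeta_k$. Let $m\to\infty$. □

## 2 Main results

**Theorem 2.1** *Assume* (H), *and let $\{x_n\}$ be generated by* (1.1). *Fix $0\le a\le b<1$ and $0<c\le d<r^*(a)$, and put*
$$\sigma=\frac14\min\Big\{\frac{r^*(a)-d}{2\alpha},\frac{2c}\alpha,\omega\Big\},\qquad M=\frac{4\cdot10^5}{(1-b)^2\sigma^4},\qquad J=\{n:r_n>d\}.$$
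*Suppose that the control sequences satisfy the following conditions.*

(a) *$a\le\beta_n\le b$ and $r_n\ge c$ for all $n$.*

(b) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

(c) *For every sufficiently large $n\in J$ there is an integer $K_n<n$ such that*
$$K_n\ge M(r_n/\alpha)^4\quad\text{and}\quad J\cap\{n-K_n,\dots,n-1\}=\emptyset.$$

(d) *The quantities*
$$\Lambda_n=\sum_{j=n-K_n}^{n}\alpha_j,\qquad V_n=\sum_{j=n-K_n}^{n-2}|\alpha_{j+1}-\alpha_j|,\qquad V_n'=\sum_{j=n-K_n}^{n-2}(r_{j+1}-r_j)^2$$
*satisfy $\Lambda_n\le1$ eventually, $K_nV_n^2=o(\Lambda_n)$ and $K_nV_n'\to0$, as $n\to\infty$ in $J$.*

*Then $\{x_n\}$ converges strongly to the point $p\in\Omega$ with $p=P_\Omega f(p)$.*

We call step $n$ *long* if $n\in J$ and *short* otherwise. Conditions (c) and (d) are void when $J$ is empty, and that case contains [5, Theorem 2.1]. Section 3 gives simple situations in which (d) holds automatically.

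*Proof* The set $\Omega$ is closed and convex, being an intersection of fixed point sets of nonexpansive mappings. Hence $p$ exists and is unique, and $\psi(x):=\langle f(p)-p,x-p\rangle\le0$ on $\Omega$. Put
$$t_n=1-\beta_n,\qquad\lambda_n=t_n\alpha_n,\qquad\mu=\tfrac12(1-\kappa),\qquad\tau=(1-b)\sigma,$$
$$h_n=f(W_nx_n)-y_n,\qquad z_n=y_n+\alpha_nh_n,\qquad g_n=x_n-W_nz_n,$$
$$u_n=x_n-y_n,\qquad v_n=z_n-W_nz_n,\qquad w_n=Ax_n-Ap,$$
$$\rho_n^2=\|u_n\|^2+\|v_n\|^2+\|w_n\|^2,\qquad E_n=\|x_n-p\|^2,\qquad N_n=1+\|x_n-p\|.$$
Then $x_{n+1}=x_n-t_ng_n$ and $g_n=u_n+v_n-\alpha_nh_n$.

The letter $L$ denotes constants independent of the indices. We have $\|h_n\|\le LN_n+\rho_n$ for all $n$. For short steps, Lemma 1.2 also gives $\|h_n\|+\|z_n-p\|\le LN_n$.

**Step 1.** First, we estimate a single step. We have
$$E_{n+1}=E_n+t_n\big(\|W_nz_n-p\|^2-E_n-\beta_n\|g_n\|^2\big).$$
Apply (1.4) to $z_n$ and $p$, expand $\|z_n-p\|^2$, and apply (1.2) to $x_n$ and $p$. With $Q_n=Q_{r_n,\beta_n}(u_n,v_n,w_n)$, this gives
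$$E_{n+1}\le E_n-t_nQ_n+\lambda_n\Gamma_n,\tag{2.1}$$
where
$$\Gamma_n=2\langle h_n,y_n-p\rangle+\alpha_n\|h_n\|^2+2\|h_n\|\|u_n+v_n\|.$$
Since $y_n=x_n-u_n$ and $\|f(W_nx_n)-f(p)\|\le\kappa\|x_n-p\|$,
$$\Gamma_n\le-4\mu E_n+2\psi(x_n)+L\big(N_n\rho_n+\rho_n^2+\alpha_nN_n^2\big).\tag{2.2}$$

Fix $\varepsilon\in(0,1]$. We claim that, for some constant $L_\varepsilon$ and all large $n$,
$$2\psi(x_n)\le\tfrac12\mu\varepsilon+\mu E_n+L_\varepsilon\rho_n^2.\tag{2.3}$$
Otherwise there are $n_i\to\infty$ with $2\psi(x_{n_i})>\frac12\mu\varepsilon+\mu E_{n_i}+i\rho_{n_i}^2$. Since $\psi$ grows at most linearly, $\{x_{n_i}\}$ is bounded and $\rho_{n_i}\to0$. Along this subsequence $z_n-x_n\to0$, so $x_n-Wx_n\to0$ by Lemma 1.3. With $c_0=\min\{c,1\}$, (1.3) gives $\|x_n-G_{c_0}x_n\|\le2\|u_n\|\to0$. By Lemma 1.4, every weak cluster point of $\{x_{n_i}\}$ lies in $\Omega$, where $\psi\le0$. This contradiction proves (2.3).

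By Young's inequality and $N_n^2\le2+2E_n$, the last term of (2.2) is eventually at most $\frac12\mu\varepsilon+\mu E_n$ plus a constant multiple of $\rho_n^2$. After enlarging $L_\varepsilon$, we obtain, for large $n$,
$$E_{n+1}\le(1-\mu\lambda_n)E_n+\mu\lambda_n\varepsilon-t_nQ_n+L_\varepsilon\lambda_n\rho_n^2.\tag{2.4}$$
No upper bound on $r_n$ was used to derive (2.4). Lemma 1.5 now gives, for large $n$,
$$E_{n+1}\le(1-\mu\lambda_n)E_n+\mu\lambda_n\varepsilon-\frac\tau2\rho_n^2+2\,\mathbf 1_J(n)\,r_n^2\|w_n\|^2.\tag{2.5}$$
It remains to absorb the last term in the decrease accumulated during the preceding short steps.

**Step 2.** Next, we control the increments of $w_j$ at short steps. This refines the classical monotonicity of the Krasnosel'skiĭ–Mann residual. Define
$$Z_jx=\alpha_jf(W_jx)+(1-\alpha_j)G_{r_j}x,\qquad R_j=W_jZ_j,\qquad\hat g_j=x_{j+1}-R_jx_{j+1}.$$
We claim that, for all large $j\notin J$,
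$$\|\hat g_j\|^2+\frac\sigma2\|w_{j+1}-w_j\|^2\le\|g_j\|^2.\tag{2.6}$$

For a mapping $X$, write $[X]=Xx_{j+1}-Xx_j$. Put
$$\xi=[I]=-t_jg_j,\quad u=\xi-[G_{r_j}],\quad v=[Z_j]-[R_j],\quad w=[A],\quad g=\xi-[R_j]=\hat g_j-g_j,$$
and $\rho^2=\|u\|^2+\|v\|^2+\|w\|^2$. By (1.4), convexity of the squared norm and (1.2),
$$\|[R_j]\|^2\le\alpha_j\kappa^2\|\xi\|^2+(1-\alpha_j)\big(\|\xi\|^2-q_{r_j}(u,w)\big)-\omega\|v\|^2.$$
Also $\|g-u-v\|\le\alpha_j(2\|\xi\|+\|u\|)$. Since $r_j\le d$, Lemma 1.5 yields
$$\|[R_j]\|^2-\|\xi\|^2-\beta_j\|g\|^2\le-\sigma\rho^2-\alpha_j(1-\kappa^2)\|\xi\|^2+L\alpha_j(\rho^2+\rho\|\xi\|).$$
By Young's inequality, the right side is at most $-\frac\sigma2\rho^2$ for large $j$. Since $[R_j]=-t_jg_j-g$, the left side equals $t_j(\|\hat g_j\|^2-\|g_j\|^2)$. As $0<t_j\le1$, (2.6) follows.

**Step 3.** We now estimate $w_n$ at a long step. Let $n\in J$ be large, and put
$$m=n-K_n,\quad k=\lfloor K_n/3\rfloor,\quad\ell=\lfloor\sqrt k\rfloor,\quad D=\sum_{j=m}^{n-1}\rho_j^2,\quad\bar N=\max_{m\le j\le n}N_j.$$
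The index $m$ exceeds every earlier element of $J$, so $m\to\infty$ as $n\to\infty$ in $J$. Since $r_n\ge c\ge2\sigma$, condition (c) gives $K_n\ge3$. Therefore $k\ge K_n/5$ and $\sqrt k/2\le\ell\le\sqrt k$.

For $m\le j<n$ we have $\|g_j\|^2\le4\rho_j^2+L\alpha_j^2\bar N^2$. Hence some $j_0\in\{n-2k,\dots,n-k-1\}$ satisfies
$$k\|g_{j_0}\|^2\le4D+L\bar N^2\Lambda_n\sup_{j\ge m}\alpha_j.\tag{2.7}$$

For $j_0\le j\le n-2$, put $\delta_j=\|g_{j+1}-\hat g_j\|=\|R_{j+1}x_{j+1}-R_jx_{j+1}\|$. With $x=x_{j+1}$,
$$Z_{j+1}x-Z_jx=(\alpha_{j+1}-\alpha_j)h_{j+1}+\alpha_j\big(f(W_{j+1}x)-f(W_jx)\big)+(1-\alpha_j)(G_{r_{j+1}}x-G_{r_j}x).$$
Thus (1.3) and (1.5) give
$$\delta_j\le L\bar N\big(|\alpha_{j+1}-\alpha_j|+l^j\big)+c^{-1}|r_{j+1}-r_j|\,\rho_{j+1}.$$
Let $\Delta=\sum_{j=j_0}^{n-2}\delta_j$. We have $j_0\ge m+k$, and $kl^{2k}$ is bounded. The Cauchy–Schwarz inequality therefore gives
$$k\Delta^2\le L\bar N^2\big(K_nV_n^2+l^{2m}\big)+LK_nV_n'D.\tag{2.8}$$

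Define
$$s_j=\Big(\|g_j\|^2+\frac\sigma2\sum_{i=j_0}^{j-1}\|w_{i+1}-w_i\|^2\Big)^{1/2}.$$
By (2.6) and the triangle inequality, $s_{j+1}\le s_j+\delta_j$ for $j_0\le j\le n-2$. Using (2.6) once more at $j=n-1$, we obtain
$$\frac\sigma2\sum_{i=j_0}^{n-1}\|w_{i+1}-w_i\|^2\le s_{n-1}^2\le2\|g_{j_0}\|^2+2\Delta^2.\tag{2.9}$$

For each $j\in\{n-\ell,\dots,n-1\}$,
$$\|w_n\|^2\le2\|w_j\|^2+2\ell\sum_{i=n-\ell}^{n-1}\|w_{i+1}-w_i\|^2.$$
Averaging over these $j$ and using (2.9) gives
$$\sqrt k\,\|w_n\|^2\le4D+\frac8\sigma\big(k\|g_{j_0}\|^2+k\Delta^2\big).$$
Insert (2.7) and (2.8), and use (d) and $4<2/\sigma$. For large $n\in J$,
$$\sqrt k\,\|w_n\|^2\le\frac{35}\sigma D+\bar N^2\big(\eta_n\Lambda_n+Ll^{2m}\big),\qquad\eta_n\to0.$$
By (c), $\sqrt k\ge\sqrt{M/5}\,r_n^2\ge280r_n^2/(\sigma\tau)$. Consequently,
$$2r_n^2\|w_n\|^2\le\frac\tau4D+\bar N^2\big(\eta_n\Lambda_n+Ll^{2m}\big).\tag{2.10}$$

**Step 4.** Finally, we prove convergence. Keep the notation of Step 3. By (2.5),
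$$E_j\le\max\{E_m,\varepsilon\}\quad(m\le j\le n),\tag{2.11}$$
so $\bar N^2\le4(1+E_m)$.

Let $\theta=1-\prod_{j=m}^n(1-\mu\lambda_j)$. Since $\mu\Lambda_n\le\frac12$, every partial product is at least $\frac12$. Hence $\theta\ge\frac12\mu(1-b)\Lambda_n$. Iterating (2.5) and then applying (2.10), we get
$$\begin{aligned}E_{n+1}&\le(1-\theta)E_m+\theta\varepsilon-\frac\tau4D+2r_n^2\|w_n\|^2\\&\le(1-\theta)E_m+\theta\varepsilon+\big(4\eta_n\Lambda_n+Ll^{2m}\big)(1+E_m).\end{aligned}$$
For large $n$ we have $4\eta_n\Lambda_n\le\varepsilon\theta/2$, and so
$$E_{n+1}\le\Big(1-\frac\theta2\Big)E_m+\frac\theta2\cdot3\varepsilon+Ll^{2m}(1+E_m).\tag{2.12}$$
By (2.5), this also holds for a single short step, with $m=n$ and $\theta=\mu\lambda_n$.

By (c), the blocks $\{n-K_n,\dots,n\}$, $n\in J$, are disjoint. Together with the remaining short indices, taken singly, they partition a tail of $\mathbb N$. Over this partition, $\sum\theta=\infty$ by (b), and $\sum l^{2m}<\infty$. Apply Lemma 1.6 to the values of $E_m$ at the beginnings of the blocks, and then use (2.11). This gives $\limsup E_n\le3\varepsilon$. Since $\varepsilon$ is arbitrary, $x_n\to p$. □

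The next result shows that neither the exponent in (c) nor the bound $r^*(a)$ can be improved. By the *schedule $(K,s,r)$* we mean that $r_n=r$ for $n\equiv1\pmod{K+1}$ and $r_n=s$ otherwise.

**Theorem 2.2** *Let $\beta_n\equiv\beta\in[0,1)$, and consider the following two cases.*

(i) *The steps follow the schedule $(K,s,r)$, where $0<s<r^*(\beta)$, $K\ge K_0$ and $(r/\alpha)^4\ge M'K$. Here $K_0$ and $M'$ are suitable constants depending only on $s/\alpha$, $\beta$ and $\gamma_1$.*

(ii) *The steps are constant, with $r_n\equiv r>r^*(\beta)$.*

*In each case there are finite-dimensional data satisfying* (H), *with $f=0$ and $\Omega=\{0\}$, a point $x_1$ and a number $\bar\alpha>0$, such that $\{x_n\}$ is unbounded whenever $\sup_n\alpha_n\le\bar\alpha$.*

The construction for (i) starts from the averaged shift, whose binomial behavior is familiar from the study of asymptotic regularity [17]. The short steps carry a wide packet of coordinates to the last coordinate. The long step amplifies that coordinate, and the resolvent turns it into a new packet.

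*Proof* Write $t=1-\beta$ and $\gamma=\gamma_1$. In both cases we take $C=H$, $f=0$, $S_1=S$, $S_i=I$ for $i\ge2$, and $F(x,y)=\langle Bx,y-x\rangle$ with $B$ skew-adjoint. Then (A1)–(A4) hold, $T_r=(I+rB)^{-1}$ and $W_n=W=(1-\gamma)I+\gamma S$. For linear $A$ and $S$, the iteration is
$$x_{n+1}=\beta x_n+t(1-\alpha_n)WG_{r_n}x_n.\tag{2.13}$$
The computation leading to (2.1), with zero viscosity weight, gives for every step size $r$
$$\|\beta x+tWG_rx\|^2\le\|x\|^2-tQ_{r,\beta}\big(x-G_rx,\ G_rx-WG_rx,\ Ax\big).\tag{2.14}$$

(i) Below, constants depend only on $s,\beta,\gamma$. Put
$$\chi=t\gamma,\quad N=\lceil(K-1)\chi+\sqrt K\rceil+2,\quad\ell=\lceil2\sqrt K\rceil+2,\quad\zeta=\min\{1,1/s\}.$$
Take $K_0$ so large that $\ell<N$. In $H=\mathbb R^N$, consider the orthonormal vectors $e=e_N$ and $\varphi=\ell^{-1/2}(e_1+\dots+e_\ell)$. Define
$$Se_j=e_{j+1}\ (j<N),\quad Se=0,\quad Ax=\zeta\langle x,e\rangle e,\quad Bx=\frac1r\big(\langle x,e\rangle\varphi-\langle x,\varphi\rangle e\big).$$
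Then (H) holds, $\Omega=\{0\}$, $\|G_s\|\le1$ and $T_re=\frac12(e-\varphi)$. Let
$$\Phi=\beta I+tWG_s,\qquad\Phi_0=\beta I+tW(I-sA).$$

First, we examine $\Phi_0$. We have $\Phi_0e_j=(1-\chi)e_j+\chi e_{j+1}$ for $j<N$, and $\Phi_0e=\nu e$ with $0\le\nu\le1-\chi$. Put $b_i(j)=\binom ij\chi^j(1-\chi)^{i-j}$. Then
$$\langle\Phi_0^ix,e_{N-1}\rangle=\sum_{j=0}^{N-2}b_i(j)\langle x,e_{N-1-j}\rangle,$$
$$\langle\Phi_0^Kx,e\rangle=\nu^K\langle x,e\rangle+\chi\sum_{i=0}^{K-1}\nu^{K-1-i}\langle\Phi_0^ix,e_{N-1}\rangle.$$
By Parseval's identity,
$$\sum_jb_i(j)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-4\chi(1-\chi)\sin^2\frac\vartheta2\Big)^i\,d\vartheta\le L(i+1)^{-1/2}.$$
Since $\nu<1$, it follows that
$$|\langle\Phi_0^Kx,e\rangle|\le LK^{-1/4}\|x\|.\tag{2.15}$$

By Chebyshev's inequality, $b_{K-1}$ gives mass at least $3/4$ to the integers $j$ with $|j-(K-1)\chi|\le\sqrt K$. These integers satisfy $1\le N-1-j\le\ell$. The entries of $\Phi_0$, $W$ and $\varphi$ are nonnegative, so
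$$\langle\Phi_0^KW\varphi,e\rangle\ge\tfrac34(1-\gamma)\chi\,\ell^{-1/2}\ge c_1K^{-1/4}\tag{2.16}$$
for a constant $c_1>0$.

Next, we compare $\Phi$ with $\Phi_0$. Apply (2.14) and Lemma 1.5 with step size $s$, once for the given $B$ and once for $B=0$. We obtain $\|\Phi\|,\|\Phi_0\|\le1$ and, by telescoping,
$$\sum_{i\ge0}\langle G_s\Phi^ix,e\rangle^2+\sum_{i\ge0}\langle\Phi_0^ix,e\rangle^2\le L\|x\|^2.\tag{2.17}$$
Here we used $|\langle G_sy,e\rangle|\le\|y-G_sy\|+\zeta^{-1}\|Ay\|$.

Now $\Phi-\Phi_0=-tsWBG_s$ and $\Phi^K-\Phi_0^K=\sum_{i<K}\Phi_0^{K-1-i}(\Phi-\Phi_0)\Phi^i$. Hence
$$\langle(\Phi^K-\Phi_0^K)x,e\rangle=-\frac{ts}r\sum_{i=0}^{K-1}\Big(\langle G_s\Phi^ix,e\rangle\langle\Phi_0^{K-1-i}W\varphi,e\rangle-(1-\gamma)\nu^{K-1-i}\langle G_s\Phi^ix,\varphi\rangle\Big).$$
Estimate the first terms by the Cauchy–Schwarz inequality and (2.17), and the second terms by a geometric series. This gives
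$$|\langle(\Phi^K-\Phi_0^K)x,e\rangle|\le L\|x\|/r.\tag{2.18}$$

Finally, we consider one period. With zero viscosity weights, a long step followed by $K$ short steps is the linear mapping
$$\Pi x=\Phi^K(\beta I+tWT_r)x+\langle x,e\rangle\xi,\qquad\xi=\tfrac12t\zeta r\,\Phi^KW(\varphi-e).$$
Note that $\|\beta I+tWT_r\|\le1$ and $\|\xi\|\le r$. Put $\Theta=rK^{-1/4}\ge(M')^{1/4}$. By (2.16) and (2.18), if $K_0$ and $M'\ge1$ are large enough, then
$$\langle\xi,e\rangle\ge\tfrac12t\zeta r\big(c_1K^{-1/4}-\nu^K-L/r\big)\ge4\delta\Theta,\qquad\delta:=\min\{1,t\zeta c_1/16\}.$$

Consider the cone $\mathcal K=\{x:\langle x,e\rangle\ge\delta K^{-1/4}\|x\|\}$, which contains $e$. For $x\in\mathcal K$, (2.15) and (2.18) give
$$\langle\Pi x,e\rangle\ge(4\delta\Theta-L/\delta)\langle x,e\rangle,\qquad\delta K^{-1/4}\|\Pi x\|\le(1+\delta\Theta)\langle x,e\rangle.$$
Enlarge $M'$ so that $\delta\Theta\ge\max\{2,L/\delta\}$. The two coefficients are then at least $3\delta\Theta$ and at most $\frac32\delta\Theta$, respectively. Therefore every matrix $\Pi'$ sufficiently close to $\Pi$ satisfies
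$$\langle\Pi'x,e\rangle\ge2\delta\Theta\langle x,e\rangle\ge\delta K^{-1/4}\|\Pi'x\|,\quad\forall x\in\mathcal K.$$
If $\bar\alpha$ is small, every period of (2.13) is such a matrix. Starting from $x_1=e$, the iterate lies in $\mathcal K$ after each period, and its last coordinate has been multiplied by at least 4.

(ii) By (1.6), there are real numbers $u_0\ne0$, $v_0$, $w_0$ with $Q_{r,\beta}(u_0,v_0,w_0)<0$. Regard $H=\mathbb C$ as a real plane. For small $\varepsilon>0$, let $A$, $B$ and $S$ be multiplication by
$$\frac{i\varepsilon w_0}{1+i\varepsilon w_0},\qquad i\varepsilon\Big(\frac{u_0}r-w_0\Big),\qquad e^{-i\varepsilon v_0/\gamma},$$
respectively. Then (H) holds, and $\Omega=\{0\}$ because $A+B\ne0$.

Since $\langle Ax,x\rangle=\|Ax\|^2$, $B$ is skew-adjoint and $S$ is an isometry, equality holds in (2.14). At $x=1$, the arguments of $Q_{r,\beta}$ are $i\varepsilon(u_0,v_0,w_0)+O(\varepsilon^2)$. Hence $|\beta+tWG_r|>1$ for small $\varepsilon$. By (2.13), the iterates starting at $x_1=1$ grow geometrically when $\bar\alpha$ is small. □

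## 3 Applications

For bounded step sizes, nothing beyond (b) is required of the viscosity weights.

**Corollary 3.1** *Assume* (H) *and conditions* (a) *and* (b) *of Theorem* 2.1. *Suppose that $r_n\le R$ for all $n$, and that distinct elements of $J$ differ by more than $K=\lceil M(R/\alpha)^4\rceil$. Suppose also that $r_{n+1}-r_n\to0$ along the indices with $n,n+1\notin J$. Then $\{x_n\}$ converges strongly to $p=P_\Omega f(p)$.*

*Proof* Take $K_n=K$. Then $\Lambda_n\to0$, $V_n\le2\Lambda_n$ and $V_n'\to0$, so (c) and (d) hold. □

For the classical weights and a constant short step, the spacing condition alone suffices.

**Corollary 3.2** *Assume* (H), *$\alpha_n=1/n$ and $0\le a\le\beta_n\le b<1$. Let $0<s<r^*(a)$, and let $M$ correspond to $c=d=s$. Suppose that $r_n=s$ except at indices $n_1<n_2<\cdots$, where $r_{n_k}>s$ and*
$$n_k-n_{k-1}\ge3M(r_{n_k}/\alpha)^4\quad(k\ge2).$$
*Then $\{x_n\}$ converges strongly to $p=P_\Omega f(p)$.*

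*Proof* For $n=n_k$, take $K_n=\lfloor(n_k-n_{k-1})/2\rfloor\le n/2$. Then (c) holds and $V_n'=0$. Also $K_n/n\le\Lambda_n\le\log2+2/n$ and $V_n\le1/n$. Hence $K_nV_n^2\le\Lambda_n/n$, and (d) holds. □

For example, one may take $r_n=\alpha\big(n/(6M)\big)^{1/4}$ at all sufficiently large powers of two. With $F\equiv0$, both corollaries apply to the classical variational inequality, for which $y_n=P_C(x_n-r_nAx_n)$.

Next, we combine the two main theorems.

**Corollary 3.3** *Fix $\alpha$, $\{\gamma_i\}$, $\beta_n\equiv\beta\in[0,1)$ and $0<s<r^*(\beta)$. Let $R(K)$ be the supremum of those $r$ for which the schedule $(K,s,r)$ gives strong convergence for all data satisfying* (H), *all starting points and all $\{\alpha_n\}$ satisfying* (b). *Then*
$$\alpha(K/M)^{1/4}\le R(K)\le\alpha(M'K)^{1/4}\quad(K\ge K_0),$$
*where $M$ corresponds to $a=b=\beta$ and $c=d=s$.*

*Proof* The lower bound follows from Corollary 3.1, together with $R(K)\ge s$. The upper bound follows from Theorem 2.2(i). □

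Finally, when both the bifunction and the fixed point constraints are absent, the threshold has order $K^{1/2}$ and can be computed exactly.

**Theorem 3.4** *Assume* (H) *with $C=H$, $F\equiv0$ and $S_i=I$, so that $\Omega=A^{-1}(0)$. Let $\beta_n\equiv\beta\in[0,1)$ and $t=1-\beta$, and let $\{\alpha_n\}$ satisfy* (b). *Use the schedule $(K,s,r)$ with $K\ge1$ and $0<ts<2\alpha<tr$. If*
$$tr(tr-2\alpha)<K\,ts(2\alpha-ts),\tag{3.1}$$
*then $\{x_n\}$ converges strongly to $p=P_\Omega f(p)$. If the opposite strict inequality holds, then $\{x_n\}$ is unbounded for some such data in the plane, some $x_1$ and some $\{\alpha_n\}$ satisfying* (b).

*Proof* Put $\sigma_1=ts(2-ts)$ and $\sigma_2=tr(tr-2)$. We use the notation of the proof of Theorem 2.1. Here $u_n=r_nw_n$ and $v_n=0$, so (2.4) becomes
$$E_{n+1}\le(1-\mu\lambda_n)E_n+\mu\lambda_n\varepsilon-\big(tr_n(2-tr_n)-o(1)\big)\|w_n\|^2.$$
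Consider a block $\{m,\dots,n\}$ of $K$ short steps followed by a long one. Then $\Lambda_n\to0$, (2.11) holds for large $n$, and
$$E_{n+1}\le(1-\theta)E_m+\theta\varepsilon-(\sigma_1-o(1))\sum_{j=m}^{n-1}\|w_j\|^2+(\sigma_2+o(1))\|w_n\|^2.\tag{3.2}$$

For $x'=x-tsAx$, inverse strong monotonicity gives
$$\|Ax'\|^2\le\|Ax\|^2-\Big(\frac2{ts}-1\Big)\|Ax'-Ax\|^2\le\|Ax\|^2.$$
At a short step, $x_{j+1}=x_j-tsAx_j+\lambda_jh_j$. Hence $\|w_n\|\le\|w_j\|+L\Lambda_n\bar N$ for $m\le j<n$. By (3.1), we can choose $\delta>0$ with $(1+\delta)\sigma_2<K\sigma_1$. Then
$$\|w_n\|^2\le\frac{1+\delta}K\sum_{j=m}^{n-1}\|w_j\|^2+L\Lambda_n^2\bar N^2.$$
Substitution in (3.2) gives (2.12) for large $n$, and convergence follows as in Step 4.

For the converse, let $f=0$, and let $A$ be multiplication by a small nonzero $z\in\mathbb C$ with $\operatorname{Re}z=|z|^2$. With zero viscosity weights, one period multiplies the squared norm by
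$$(1-\sigma_1|z|^2)^K(1+\sigma_2|z|^2)=1+(\sigma_2-K\sigma_1)|z|^2+O(|z|^4)>1.$$
The growth persists when $\sup_n\alpha_n$ is small. □

For $\beta=0$ and $s=\alpha$, condition (3.1) reads $r<\alpha(1+\sqrt{K+1})$. In this setting, every second step may therefore have any fixed length below $(1+\sqrt2)\alpha$.

The constant $M$ in Theorem 2.1 has not been optimized. We also do not claim that the regularity condition (d) is necessary.
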